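# Capped Soft Actor: Agnostic Average Reward Maximum Entropy Reinforcement Learning from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the problem posed by RVI-SAC (Hisaki & Ono, 2024): maximizing average reward along one continuing trajectory, under an entropy target and a limit on the frequency of resets. We propose Capped Soft Actor, an on-policy method that competes with an arbitrary finite policy class $\Pi$. It uses no critic and assumes no realizability, coverage or mixing. It needs bounded rewards and entropies, a temperature floor $\alpha_0>0$, and a known bound $B$ on the span of the soft Q function of the comparator alone. Its regret in the entropy-regularized, constraint-penalized objective is $\tilde O(G\sqrt{e^{B/\alpha_0}T\log|\Pi|})$, where $G$ is the scale of the payoffs and of $B$. At a fixed temperature $\alpha_0\le1$, a lower bound matches this up to powers of $B/\alpha_0$ and $\log T$. If the comparator solves the constrained problem and its multipliers lie in the search range with a margin, then the reward, the entropy and the reset frequency each meet their targets at rate $\tilde O(T^{-1/2})$. The method enumerates $\Pi$. For finitely many actions and a comparator with a linear soft Q function of norm at most $B$, we give a polynomial-time method with regret $\tilde O(Ge^{3B/\alpha_0}\sqrt T)$.

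## 1. Introduction

Many control tasks have no natural end, and their performance is measured by reward per step. RVI-SAC (Hisaki & Ono, 2024) brings Soft Actor-Critic (Haarnoja et al., 2018) to this criterion. It subtracts a slowly updated offset from the rewards, tunes a temperature to meet an entropy target, and tunes a Reset Cost to limit how often the agent falls. Its analysis covers a tabular critic and an exact policy improvement step. Its authors leave guarantees with function approximation, beginning with the linear case, for future work.

Behind that question is a more basic one: what must be assumed before this problem can be learned with function approximation at all? Existing analyses rely on uniform mixing, linear transitions, Bellman completeness, or data that cover a good policy. These conditions are hard to justify for a walking robot. One would prefer to assume only that the actor can represent a policy that performs well and recovers from disturbances.

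Without entropy, that assumption is too weak. The known regret bound grows with $\sqrt{|\Pi|}$ (Azar et al., 2013), and a reward hidden in a tree rules out a bound of order $\sqrt{T\log|\Pi|}$. Importance sampling does not help directly. Cutting the trajectory into episodes of length $h$ costs about $BT/h$, so $\sqrt T$ regret requires $h\approx\sqrt T$, and importance weights can be exponential in $h$.

Our goal is to show that the entropy term removes this obstacle. We carry one importance weight per policy along the whole trajectory and cap it at $e^{B/\alpha_0}$. Clipped weight is credited with the largest value it could have had, so the comparator is never underestimated. The agent plays a mixture of the policies. A weight can reach the cap only if the policies disagree, and disagreement raises the entropy of the mixture. With this cap, the extra entropy pays for the optimistic credit.

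Our contributions are as follows.

- We prove a $\tilde O(G\sqrt{e^{B/\alpha_0}T\log|\Pi|})$ regret bound, in the penalized soft objective, against every policy in a finite class whose soft Q function has span at most $B$. The temperature and the Reset Cost are adjusted online (Theorem 3.1).
- If such a policy solves the constrained problem, with multipliers inside the search range, we obtain separate guarantees for the unregularized reward and for both constraints (Corollary 3.2).
- For finitely many actions, we give a polynomial-time method that needs a linear soft Q function for only one policy (Theorem 3.3).
- We show that the factor $\sqrt{e^{B/\alpha_0}T\log|\Pi|}$ is necessary up to a power of $B/\alpha_0$, even with two actions and deterministic transitions (Theorem 4.1).

Both methods are new on-policy algorithms. We do not prove that RVI-SAC itself, with its replay buffer, converges.

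## 2. Preliminaries

This section describes the setting and the class of comparators. Notation is collected in Appendix A.

### 2.1 Markov Decision Process

The state space $\mathcal S$ and action space $\mathcal A$ are standard Borel. At step $t$ the agent chooses an action distribution $q_t$ and draws $A_t\sim q_t$. An unknown kernel at $(S_t,A_t)$ then produces a reward $R_t\in[0,1]$, a reset indicator $I_t\in\{0,1\}$ and the next state $S_{t+1}$. As in RVI-SAC, a reset is an ordinary transition. Resets need not ever occur.

Action distributions are densities with respect to a probability measure $\mu$, such as the uniform distribution on a finite set or a box. Their entropy is $H(q)=-\int q\log q\,d\mu\le0$. For uniform $\mu$, this differs from the usual entropy by a constant.

The agent is given a class $\Pi$ of $N$ stationary policies with $H(\pi(\cdot|s))\ge-H_{\max}$ at every state. For finite $\mathcal A$ and uniform $\mu$, all policies satisfy this with $H_{\max}=\log|\mathcal A|$.

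### 2.2 Average Reward with Temperature and Reset Cost

Fix an entropy target $\bar H\in[-H_{\max},0]$ and a reset target $\epsilon_{\rm reset}\in[0,1]$. The temperature $\alpha$ and the Reset Cost $\lambda$ range over
$$\Theta=[\alpha_0,\alpha_1]\times[0,\lambda_1],\qquad \alpha_0>0 .$$
For $\theta=(\alpha,\lambda)$, define
$$X_t(\theta)=R_t+\lambda(\epsilon_{\rm reset}-I_t)-\alpha\bar H,\qquad \ell_t(\theta)=X_t(\theta)+\alpha H(q_t).\tag{1}$$
Let $\hat R_n,\hat H_n,\hat I_n$ be the averages of $R_t,H(q_t),I_t$ over the first $n$ steps. We measure performance by
$$
\begin{aligned}
\hat J_n&=\min_{\theta\in\Theta}\frac1n\sum_{t\le n}\ell_t(\theta)\\
&=\hat R_n+\alpha_0(\hat H_n-\bar H)-(\alpha_1-\alpha_0)(\bar H-\hat H_n)_+-\lambda_1(\hat I_n-\epsilon_{\rm reset})_+ .
\end{aligned}\tag{2}
$$
When $\alpha_1=\alpha_0$ and $\lambda_1=\bar H=0$, this is the soft average reward at a fixed temperature.

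### 2.3 Soft Q Functions and Certificates

**Definition 2.1.** Let $\pi$ be a policy and $J\in\mathbb R$. A *certificate* for $(\pi,J)$ is a family of bounded measurable functions $Q_\theta$, affine in $\theta\in\Theta$, such that for all $\theta,s,a$,
$$
\begin{aligned}
Q_\theta(s,a)+J&\le\mathbb E\big[X_t(\theta)+V_\theta(S_{t+1})\mid S_t=s,A_t=a\big],\\
V_\theta(s)&:=\int Q_\theta(s,a)\pi(a|s)\,d\mu(a)+\alpha H(\pi(\cdot|s)).
\end{aligned}\tag{3}
$$
Its *span* is $\sup_\theta(\sup Q_\theta-\inf Q_\theta)$.

The main example is the average reward soft Q function of $\pi$. Suppose that the Poisson equations of $\pi$ for reward, entropy and resets have bounded solutions, with rates $\rho^\pi,\rho^\pi_{\rm ent},\rho^\pi_{\rm reset}$. Then its soft Q function is a certificate for
$$J=\min_{\theta\in\Theta}\big\{\rho^\pi+\alpha(\rho^\pi_{\rm ent}-\bar H)+\lambda(\epsilon_{\rm reset}-\rho^\pi_{\rm reset})\big\},$$
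which is the value of (2) at these rates. In a finite ergodic MDP, every policy has such a certificate.

We need a certificate for one policy only. Its chain may be periodic or reducible, and the other policies may have arbitrarily large spans.

## 3. Proposed Method

Section 3.1 gives the Actor update and Section 3.2 the offset update. Section 3.3 adds the two multipliers and states the main theorem. Section 3.4 treats linear function approximation. Appendix B lists the whole algorithm.

Given $B>0$, a horizon $T\ge2$ and $\delta\in(0,1)$, set
$$
\begin{gathered}
C=e^{B/\alpha_0},\qquad G=1+B+\lambda_1+\alpha_1(1+2H_{\max}),\qquad \iota=\log(2NT^2/\delta),\\
K=G\sqrt{C\iota},\qquad \beta_t=K/\sqrt t,\qquad \eta_t=\frac{\min\{\beta_t,\,G/32\}}{G^2C}.
\end{gathered}
$$

### 3.1 Actor Update with Capped Importance Weights

The agent keeps a probability vector $\nu_t$ on $\Pi$ and importance weights $L_t(\pi)\ge0$ with $\langle\nu_t,L_t\rangle=1$. It plays
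$$q_t=\sum_{\pi\in\Pi}\nu_t(\pi)L_t(\pi)\,\pi(\cdot|S_t).\tag{4}$$
After drawing $A_t$, it multiplies each weight by the likelihood ratio and applies the cap. The clipped mass goes to the weights that are below one:
$$
\begin{gathered}
\tilde L_t(\pi)=L_t(\pi)\frac{\pi(A_t|S_t)}{q_t(A_t)},\qquad
w_t=\min\{\tilde L_t,C\}+c_t(1-\tilde L_t)_+,\\
c_t=\frac{\langle\nu_t,(\tilde L_t-C)_+\rangle}{\langle\nu_t,(1-\tilde L_t)_+\rangle}.
\end{gathered}\tag{5}
$$
Since $\langle\nu_t,\tilde L_t\rangle=1$, the denominator of $c_t$ equals $\langle\nu_t,(\tilde L_t-1)_+\rangle$. Thus $c_t\in[0,1]$, $w_t\le C$ and $\langle\nu_t,w_t\rangle=1$.

The expected clipped weight of a policy is
$$o_t(\pi)=\int\big(L_t(\pi)\pi(a|S_t)-Cq_t(a)\big)_+d\mu(a)\le L_t(\pi).$$
Let $\theta_t=(\alpha_t,\lambda_t)$ be the current multipliers, $X_t=X_t(\theta_t)$, and $\hat\xi_t$ the current offset. Each policy receives the score
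$$g_t(\pi)=w_t(\pi)(X_t-\hat\xi_t)+\alpha_tL_t(\pi)H(\pi(\cdot|S_t))+B\,o_t(\pi).\tag{6}$$
The last term is the optimistic credit. With $\bar g_t=\langle\nu_t,g_t\rangle$ and $\gamma=T^{-2}$, the update is
$$\nu_{t+1}=(1-\gamma)\,\nu_t\big(1+\eta_t(g_t-\bar g_t)\big)+\frac\gamma N,\qquad L_{t+1}=\frac{w_t}{\langle\nu_{t+1},w_t\rangle}.\tag{7}$$

### 3.2 Delayed Offset Update

The Actor treats the offset as a level to be reached. While the offset is slightly below the comparator's value, the agent earns at least the offset, up to a small cumulative deficit. The comparator's value is unknown, so we use a running average with an upward push. Writing $\ell_t=\ell_t(\theta_t)$,
$$\xi_1=G,\qquad \xi_{t+1}=\xi_t+\frac1t\big(\ell_t+150\beta_t-\xi_t\big),\qquad \hat\xi_t=\min\{\xi_t,G\}.\tag{8}$$
This has the form of the Delayed f(Q) Update of RVI-SAC, with observed payoffs in place of $f(Q)$. Whenever $\xi_t$ is too low, the Actor keeps up with it and the push raises it. A lower bound on $\xi_t$ is then a lower bound on the average payoff.

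### 3.3 Automatic Temperature and Reset Cost Adjustment

Write $\theta=(\alpha_0+y^1(\alpha_1-\alpha_0),\,y^2\lambda_1)$ with $y\in[0,1]^2$. The multipliers follow projected gradient descent on the observed entropy and resets:
$$y_{t+1}={\rm Proj}_{[0,1]^2}\Big[y_t-\frac{1}{G\sqrt t}\Big((\alpha_1-\alpha_0)(H(q_t)-\bar H),\ \lambda_1(\epsilon_{\rm reset}-I_t)\Big)\Big].\tag{9}$$

**Theorem 3.1 (Agnostic regret bound).** In the setting of Section 2, suppose that $\pi^\circ\in\Pi$ and that $(\pi^\circ,J)$ has a certificate of span at most $B$. With probability at least $1-\delta$, the method (4)–(9) satisfies, for all $n\le T$,
$$\hat J_n\ \ge\ J-603\,G\sqrt{\frac{e^{B/\alpha_0}\log(2NT^2/\delta)}{n}} .$$

*Proof.* See Appendix C.

The method sees the state only through the distributions $\pi(\cdot|S_t)$. The theorem therefore also covers partially observed problems, with a certificate defined on the hidden state.

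Infinite classes are handled by covering. Suppose that $\pi'$ is within $\zeta$ of $\pi^\circ$ in total variation and in entropy at every state. Then the same $Q_\theta$ certifies $(\pi',J-G\zeta)$, because $V_\theta$ changes by at most $(B+\alpha_1)\zeta$. So $\Pi$ may be a $T^{-1/2}$-net of a parametric actor.

In the agnostic setting, the agent may earn less reward than the comparator and make up the difference in entropy. That trade disappears when the comparator is optimal. Consider a solution of the soft optimality equation at some $\theta^*=(\alpha^*,\lambda^*)$:
$$
\begin{gathered}
Q^*(s,a)+\rho^*=\mathbb E[X_t(\theta^*)+V^*(S_{t+1})\mid s,a],\\
V^*(s)=\alpha^*\log\int e^{Q^*(s,a)/\alpha^*}d\mu(a),\qquad \pi^*=e^{(Q^*-V^*)/\alpha^*}.
\end{gathered}\tag{10}
$$

**Corollary 3.2 (The constrained problem).** Assume the following.

1. Equation (10) holds with $0\le Q^*\le B$, and $\pi^*\in\Pi$.
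2. The three Poisson equations of $\pi^*$ have bounded solutions, and its soft Q function has span at most $B$ on $\Theta$.
3. $\rho^{\pi^*}_{\rm ent}=\bar H$ and $\rho^{\pi^*}_{\rm reset}\le\epsilon_{\rm reset}$, with equality if $\lambda^*>0$.
4. For some $\omega>0$, $\alpha^*\in[\alpha_0+\omega,\alpha_1-\omega]$ and $\lambda^*\in[0,\lambda_1-\omega]$.

Put $\Delta=603K/\sqrt T$. With probability at least $1-2\delta$,
$$
\begin{gathered}
\hat R_T\ge\rho^{\pi^*}-\Big(1+\frac{2\alpha_0}{\omega}\Big)\Delta,\qquad
|\hat H_T-\bar H|\le\frac{2\Delta}\omega,\qquad
\hat I_T\le\epsilon_{\rm reset}+\frac{2\Delta}\omega,\\
\frac1T\sum_{t\le T}{\rm KL}\big(q_t\,\|\,\pi^*(\cdot|S_t)\big)\le\frac{2\Delta}{\alpha^*}.
\end{gathered}
$$

*Proof.* See Appendix D.

Equation (10) and condition 3 are the optimality conditions for maximizing average reward under the two constraints. They describe the solution that RVI-SAC aims for. Only its policy has to be representable: the agent models neither $Q^*$ nor a reset critic.

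### 3.4 Linear Function Approximation

Capped Soft Actor takes time linear in $N$ per step. If the comparator has a linear certificate, a critic can replace this enumeration.

**Theorem 3.3 (Polynomial time).** Let $\mathcal A$ be finite and $\mu$ uniform, with $H_{\max}=\log|\mathcal A|$. Let $x(s,a)\in\mathbb R^d$ be known features with $\|x\|\le1$. Suppose that, for some stationary policy $\pi^\circ$, the pair $(\pi^\circ,J)$ has a certificate $Q_\theta=\langle v_\theta,x\rangle$, where $v_\theta$ is affine in $\theta$ and $\|v_\theta\|\le B$. The method of Appendix E uses $O(td|\mathcal A|)$ real operations at step $t$. With probability at least $1-\delta$, it satisfies, for all $n\le T$,
$$\hat J_n\ \ge\ J-603\,G\,e^{3B/\alpha_0}\sqrt{\frac{\log(2T^2/\delta)}n}.$$

*Proof.* See Appendix E.

Suppose that the soft Q function of $\pi^\circ$ is only within $\zeta$ of such a linear family in the supremum norm. By (3), the linear family then certifies a value lower by $2\zeta$. Approximation error thus costs $2\zeta$ per step, with no factor of dimension, mixing time or temperature.

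## 4. Evaluation

Our evaluation is theoretical. We compare the method with the best possible agent, and then examine which features of the result are necessary.

### 4.1 Comparative Evaluation

**Theorem 4.1 (Lower bound).** Let $\Theta=\{(\alpha,0)\}$ and $\bar H=0$. Let $k\ge3$ and $M\ge1$ be integers, and put $B=\alpha(k+1)\log2$. For all sufficiently large $T$, there are a class $\Pi$ of size $2^{kM}$ and a family of finite communicating MDPs with two actions and common deterministic transitions such that:

- every MDP in the family satisfies (10) with $0\le Q^*\le B$ and $\pi^*\in\Pi$;
- for every agent, some MDP in the family has
$$T\,\mathbb E[\rho^*-\hat J_T]\ \ge\ \frac1{200}\Big(\frac\alpha B\Big)^{3/2}\sqrt{e^{B/\alpha}\,T\log|\Pi|}.$$

*Proof.* See Appendix F.

In these instances $G=O(B/\alpha)$ when $\alpha\le1$. Theorem 3.1 therefore has the right powers of $T$ and $\log|\Pi|$, and the right constant in the exponent.

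### 4.2 Design Evaluation

**A positive temperature.** Consider the standard binary tree of depth $k=\lceil\log_2 2T\rceil$. The agent returns to the root after each leaf, and one hidden leaf gives reward one. Let $\Pi$ consist of the $2^k$ deterministic paths. The best path has average reward $1/k$ and a Q function of span at most $2$. Any agent finds a uniformly hidden leaf with probability at most $1/2$. At zero temperature its expected regret is therefore at least $T/(2k)$, although $\log|\Pi|=O(\log T)$.

**Playing a mixture.** All members of this class have the same entropy. Identifying the best member takes $\Omega(|\Pi|)$ steps at every temperature. Theorem 3.1 avoids this cost because the agent may play outside $\Pi$.

**Knowledge of the span.** Choosing $B$ amounts to choosing the cap $C$. The method competes with every policy of span at most $\alpha_0\log C$. Taking $C=\log T$ gives $\tilde O(\sqrt{T\log N})$ regret against any fixed comparator of finite span, once $T$ is large enough.

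## 5. Related Works

RVI Q-learning was introduced by Abounadi et al. (2001) and generalized by Wan et al. (2021). Kar et al. (2026) give recent tabular rates. With function approximation, average reward regret bounds have assumed uniform mixing with well-excited features, or linear transitions (Abbasi-Yadkori et al., 2019; Wei et al., 2021). Chen et al. (2022) and Ghosh et al. (2023) treat constraints in tabular and linear MDPs. These regret bounds concern unregularized objectives, so they do not follow from ours.

For KL-regularized episodic problems, Zhao et al. (2025) obtain logarithmic regret under Bellman completeness and bounded eluder dimension. Hong et al. (2026) extend this approach to misspecified classes. Zhou et al. (2025) need only realizability, in deterministic MDPs. Foster et al. (2025) learn a linear optimal soft Q function when the agent can return to visited states. Van der Laan & Kallus (2025) remove completeness from discounted soft fitted Q-iteration, using realizability, estimated occupancy ratios and annealing. Theorem 3.1 assumes no value function class and no such access.

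The closest setting to ours is that of Azar et al. (2013). They compete with a finite policy class under the average reward criterion, with $\tilde O(\sqrt{NT})$ regret depending on the span of the best policy. The difficulty of obtaining $\log N$ without regularization is studied by Kearns et al. (1999), Krishnamurthy et al. (2016) and Jia et al. (2023). Eldowa et al. (2024) relate bandit regret to the information capacity of a policy class.

Several of our ingredients are established ideas. Bounding clipped importance weight by the largest possible payoff is due to Bottou et al. (2013). Update (7) combines Prod (Cesa-Bianchi et al., 2007) with Fixed Share (Herbster & Warmuth, 1998). Treating a reward level as a target is related to satisficing (Michel et al., 2023). Appendix E draws on exponentiated values (Todorov, 2009), worst-case analysis of temporal differences (Schapire & Warmuth, 1996), and improper kernel learning (Shalev-Shwartz et al., 2011). Appendix F adapts the argument of Auer et al. (2002). The main new steps are the payment for clipping by entropy (Lemma C.4) and the offset argument (Lemma C.1).

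## 6. Conclusion

With a positive temperature, an agent on a single trajectory can match any policy of bounded span in a finite class, at a statistical cost logarithmic in the size of the class. Adjusting the temperature and the Reset Cost preserves the $\sqrt T$ rate. The price is exponential in the ratio of span to temperature, and that price cannot be avoided in general.

Two questions remain open: whether replayed data can be used with the same guarantee, and whether general actor classes admit an efficient implementation.

## A. Mathematical Notations

- $(z)_+=\max\{z,0\}$, $0/0=0$ and $0\log0=0$.
- For functions on $\Pi$, $\langle\nu,f\rangle=\sum_\pi\nu(\pi)f(\pi)$. Other operations are pointwise.
- $\alpha_0,\alpha_1,\lambda_1$ always denote the endpoints of $\Theta$. The current multipliers carry a letter subscript, as in $\alpha_t$.
- $\mathbb E_t$ conditions on the whole past up to and including $S_t$, before $A_t$ is drawn.

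We use the Azuma–Hoeffding inequality in the following form. If each of $n$ martingale differences has conditional range at most $c$, then their sum is at least $-c\sqrt{n\iota/2}$ with probability at least $1-e^{-\iota}$.

## B. Overall Algorithm

Initialize $\nu_1\equiv1/N$, $L_1\equiv1$, $\xi_1=G$ and $y_1=(0,0)$. For $t=1,\dots,T$:

1. Form $q_t$ by (4), draw $A_t$, and compute $w_t$ by (5).
2. Observe $R_t$, $I_t$ and $S_{t+1}$, and compute the scores (6).
3. Update $\nu_t$ and $L_t$ by (7).
4. Update the offset by (8) and the multipliers by (9).

For finite $\mathcal A$, a step takes $O(N|\mathcal A|)$ operations.

## C. Proof of Theorem 3.1

We have $|X_t|+B\le G$ and $|\ell_t(\theta)|\le G$. Choosing $(s,a)$ in (3) with $Q_\theta(s,a)$ near its supremum shows that $J\le G$. If $J<-G$, there is nothing to prove. We therefore assume $|J|\le G$.

### C.1 The offset and the multipliers

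This subsection uses only (8), (9) and $K\ge G$. From (8),
$$n\,\xi_{n+1}=\sum_{t\le n}(\ell_t+150\beta_t),\tag{11}$$
so $\xi_t\ge-G$ for all $t$. Call a step *low* if $\xi_t\le J-64\beta_t$. At a low step,
$$\hat\xi_t=\xi_t,\qquad \beta_t\le G/32,\qquad t\ge1024K^2/G^2.\tag{12}$$

**Lemma C.1.** Suppose that every interval $[i,j]\subseteq[1,T]$ of low steps satisfies
$$\sum_{t=i}^j(\ell_t-\xi_t)\ge-108K\sqrt j.\tag{13}$$
Then $\hat J_n\ge J-603K/\sqrt n$ for all $n\le T$.

*Proof.* We first show that $\xi_{n+1}\ge J-300\beta_n$.

If $n$ is not low, then (8) and $\ell_n\ge J-2G$ give
$$\xi_{n+1}\ge J-64\beta_n-2G/n\ge J-66\beta_n .$$

If $n$ is low, let $[i,n]$ be the longest interval of low steps ending at $n$. By (12), $i\ge1024$. Step $i-1$ is not low, so $\xi_i\ge J-66\beta_{i-1}\ge J-67\beta_i$. Put $P_j=\sum_{t=i}^j(\ell_t-\xi_t)$. Summation by parts gives
$$\sum_{t=i}^n\frac{\ell_t-\xi_t}t=\frac{P_n}n+\sum_{j=i}^{n-1}P_j\Big(\frac1j-\frac1{j+1}\Big)\ge-216\beta_i .$$
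The inequality uses (13) and $\sqrt j\,(\frac1j-\frac1{j+1})\le2(\frac1{\sqrt j}-\frac1{\sqrt{j+1}})$. Comparison with an integral gives $\sum_{t=i}^n150\beta_t/t\ge300(\beta_i-\beta_{n+1})$. Summing (8) over $[i,n]$, we get
$$\xi_{n+1}\ge J-283\beta_i+300(\beta_i-\beta_{n+1})\ge J-300\beta_n .$$

Now (11) and $\sum_{t\le n}\beta_t\le2K\sqrt n$ imply $\sum_{t\le n}\ell_t\ge nJ-600K\sqrt n$.

Finally, (9) is online gradient descent on the affine losses $\ell_t(\cdot)$, whose partial derivatives in $y$ are bounded by $G$. On a unit interval, steps $1/(G\sqrt t)$ give regret at most $\frac32G\sqrt n$ (Zinkevich, 2003). There are two coordinates, so $n\hat J_n\ge\sum_{t\le n}\ell_t-3G\sqrt n$. ∎

It remains to prove (13).

### C.2 Boundedness of the iteration

Put $\sigma_t=\eta_tGC\le1/32$ and $Z_t=\langle\nu_{t+1},w_t\rangle$. By (6), $|g_t|\le G(2w_t+L_t)$, and hence $|\bar g_t|\le3G$. If $L_t\le2C$, then
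$$|g_t-\bar g_t|\le G(2w_t+L_t+3)\le7GC.\tag{14}$$
It follows that $\nu_{t+1}$ is a probability vector and that
$$(1-\gamma)(1-7\sigma_t)\le Z_t\le1+7\sigma_t+\gamma C .$$
In particular $Z_t\ge1/2$, so $L_{t+1}\le2C$. By induction, these bounds hold at every step.

At a low step, (12) gives $\sigma_t=\beta_t/G$ and $T\ge C$. Hence $\gamma C\le1/T\le\sigma_t$, and
$$|Z_t-1|\le8\sigma_t\le\tfrac14,\qquad L_{t+1}\le\tfrac43w_t,\qquad |L_{t+1}-w_t|\le11\sigma_tw_t.\tag{15}$$

We also need to control the certificate as $\theta_t$ moves. Each partial derivative of $Q_\theta$ in $y$ is a difference of two functions of span at most $B$, so it has span at most $2B$. Subtract from each $Q_\theta$ its infimum. This preserves (3) and gives $0\le Q_\theta\le B$ and $|V_\theta|\le G$. For two functions normalized in this way, the supremum distance is at most the span of their difference.

Write $Q_t,V_t$ for the normalized functions at $\theta_t$. Each coordinate of $y_t$ moves by at most $1/\sqrt t$, so
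$$\|V_{t+1}-V_t\|_\infty\le\frac{4B+\alpha_1H_{\max}}{\sqrt t}\le\frac{4G}{\sqrt t}.\tag{16}$$

### C.3 Three inequalities

Fix a deterministic interval $[i,j]\subseteq[1,T]$ with $\beta_i\le G/32$. This is the only property of low steps used to derive (15), so (15) holds throughout the interval. Sums below run over $[i,j]$. A superscript $\circ$ denotes evaluation at $\pi^\circ$. Note that $\iota/\eta_j=K\sqrt j$.

**Lemma C.2 (The comparator is not underestimated).** With probability at least $1-e^{-\iota}$,
$$\sum g_t^\circ\ge\sum w_t^\circ(J-\hat\xi_t-15\beta_t)-9\sum\beta_t(L_t^\circ+1)-K\sqrt j-4GC .$$

*Proof.* Let $D_t=w_t^\circ\,(X_t-J+V_t(S_{t+1}))$. The weight $w_t^\circ$ is determined once $A_t$ is drawn, and $w^\circ_t\ge\tilde L^\circ_t-(\tilde L^\circ_t-C)_+$. Using (3) and $0\le Q_t\le B$,
$$
\begin{aligned}
\mathbb E_tD_t&\ge\mathbb E_t[w_t^\circ Q_t(S_t,A_t)]\ge\mathbb E_t[\tilde L_t^\circ Q_t(S_t,A_t)]-Bo_t^\circ\\
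&=L_t^\circ\big(V_t(S_t)-\alpha_tH(\pi^\circ(\cdot|S_t))\big)-Bo_t^\circ .
\end{aligned}
$$
The change of measure in the last step is valid because $q_t\ge\nu_t^\circ L_t^\circ\pi^\circ(\cdot|S_t)$. Substituting into (6),
$$g_t^\circ\ge(D_t-\mathbb E_tD_t)+w_t^\circ(J-\hat\xi_t)+L_t^\circ V_t(S_t)-w_t^\circ V_t(S_{t+1}).$$
By (15) and (16), replacing $w_t^\circ V_t(S_{t+1})$ with $L_{t+1}^\circ V_{t+1}(S_{t+1})$ costs at most $15\beta_tw_t^\circ$. The last two terms then telescope to at least $-4GC$.

For the martingale term, $|D_t|\le3Gw_t^\circ$ and $w_t^\circ\le\min\{C,\tilde L_t^\circ+1\}$. Therefore $\eta_j|D_t|\le1$ and $\mathbb E_tD_t^2\le9G^2C(L_t^\circ+1)$. Since $e^z\le1+z+z^2$ for $z\le1$, the variable
$$\exp\Big(-\eta_j\sum(D_t-\mathbb E_tD_t)-\eta_j^2\sum\mathbb E_tD_t^2\Big)$$
has expectation at most one. By Markov's inequality, with probability at least $1-e^{-\iota}$,
$$\sum(D_t-\mathbb E_tD_t)\ge-K\sqrt j-9\beta_j\sum(L_t^\circ+1).$$
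The lemma follows because $\beta_j\le\beta_t$. ∎

**Lemma C.3 (The mixture tracks the comparator).**
$$\sum(g_t^\circ-\bar g_t)\le K\sqrt j+7\sum\beta_t(2w_t^\circ+L_t^\circ+3).$$

*Proof.* Let $\Phi_t=-\log\nu_t^\circ\in[0,\log(NT^2)]$. We have $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, and $-\log(1-\gamma)\le2\gamma$. Thus (7) gives
$$g_t^\circ-\bar g_t\le\frac{\Phi_t-\Phi_{t+1}+2\gamma}{\eta_t}+\eta_t(g_t^\circ-\bar g_t)^2 .$$
Since $1/\eta_t$ is nondecreasing, the first terms sum to at most $(\log(NT^2)+2/T)/\eta_j\le K\sqrt j$. By (14), the second term is at most $7\beta_t(2w_t^\circ+L_t^\circ+3)$. ∎

**Lemma C.4 (Entropy pays for clipping).** With probability at least $1-e^{-\iota}$,
$$\sum(\ell_t-\hat\xi_t-\bar g_t)\ge-K\sqrt j-22\sum\beta_t-G .$$

*Proof.* Let
$$m_t=\sum_\pi\nu_t(\pi)L_t(\pi)\,{\rm KL}(\pi(\cdot|S_t)\,\|\,q_t)\ge0 .$$
The entropy of the mixture (4) exceeds the average entropy of its components by exactly $m_t$. Since $B=\alpha_0\log C$, averaging (6) gives
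$$\ell_t-\hat\xi_t-\bar g_t=\alpha_tm_t-B\langle\nu_t,o_t\rangle\ge\alpha_0\big(m_t-\langle\nu_t,o_t\rangle\log C\big).\tag{17}$$

Let $\varphi(z)=z\log z-z+1\ge0$, and define
$$U_t=\langle\nu_t,\varphi(L_t)\rangle\in[0,\log2C],\qquad \hat U_t=\langle\nu_t,\varphi(w_t)\rangle\in[0,\log C].$$
The definition of $\tilde L_t$ gives $\mathbb E_t\langle\nu_t,\varphi(\tilde L_t)\rangle=U_t+m_t$. The function $\varphi$ decreases on $[0,1]$ and has slope at least $\log C$ on $[C,\infty)$. So (5) implies
$$\varphi(w_t)\le\varphi(\tilde L_t)-(\tilde L_t-C)_+\log C .$$
Average this over $\nu_t$ and $A_t$, and combine it with (17):
$$\ell_t-\hat\xi_t-\bar g_t\ge\alpha_0(\mathbb E_t\hat U_t-U_t).\tag{18}$$

Next we compare $\hat U_t$ with $U_{t+1}$. On $[0,C]$ we have $\varphi\le C(1+\log C)$. By (7), (14) and $\gamma C\le\sigma_t$,
$$U_{t+1}=\frac{\langle\nu_{t+1},\varphi(w_t)\rangle-\varphi(Z_t)}{Z_t}\le\frac{(1+7\sigma_t)\hat U_t+\sigma_t(1+\log C)}{Z_t}.$$
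With (15), this gives $\alpha_0(U_{t+1}-\hat U_t)\le22\sigma_t(\alpha_0+B)\le22\beta_t$.

Finally, the martingale differences $\alpha_0(\mathbb E_t\hat U_t-\hat U_t)$ have range at most $B$. Their sum is at least $-K\sqrt j$ with probability at least $1-e^{-\iota}$. Summing (18) and using $\alpha_0U_i\le G$ proves the lemma. ∎

### C.4 Conclusion of the proof

By a union bound, the three lemmas hold on all admissible intervals with probability at least $1-2T^2e^{-\iota}\ge1-\delta$. By (12), these include every interval of low steps. On such an interval, adding the three inequalities gives
$$\sum(\ell_t-\xi_t)\ge\sum w_t^\circ(J-\xi_t-29\beta_t)-16\sum\beta_tL_t^\circ-52\sum\beta_t-3K\sqrt j-5GC .$$
By (15) and $\beta_iL_i^\circ\le GC/16$,
$$16\sum\beta_tL_t^\circ\le GC+22\sum\beta_tw_t^\circ .$$
Also $\sum\beta_t\le2K\sqrt j$ and $K\sqrt j=K^2/\beta_j\ge32GC$. Therefore
$$\sum(\ell_t-\xi_t)\ge\sum w_t^\circ(J-\xi_t-51\beta_t)-108K\sqrt j\ge-108K\sqrt j ,$$
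where the last step uses that the steps are low. This is (13), and Lemma C.1 completes the proof. ∎

## D. Proof of Corollary 3.2

For every agent, (10) implies
$$\mathbb E_t[\ell_t(\theta^*)+V^*(S_{t+1})]=\rho^*+V^*(S_t)-\alpha^*{\rm KL}(q_t\,\|\,\pi^*(\cdot|S_t)).\tag{19}$$
Averaging this along $\pi^*$ and using condition 3 shows that $\rho^*=\rho^{\pi^*}$. By conditions 2 and 3, $(\pi^*,\rho^*)$ has a certificate of span at most $B$.

Put $z=\hat R_T-\rho^*$, $u=\hat H_T-\bar H$ and $v=\hat I_T-\epsilon_{\rm reset}$. Let $D$ be the average KL divergence in the statement. With probability at least $1-\delta$, Theorem 3.1 gives
$$z+\alpha u-\lambda v\ge-\Delta\qquad\text{for all }(\alpha,\lambda)\in\Theta.\tag{20}$$
Sum (19) and apply Azuma–Hoeffding with range $4G$. With probability at least $1-\delta$,
$$z+\alpha^*u-\lambda^*v+\alpha^*D\le4G\sqrt{\iota/(2T)}+B/T\le\Delta .$$
Subtracting this from (20),
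$$(\alpha-\alpha^*)u-(\lambda-\lambda^*)v\ge\alpha^*D-2\Delta .$$
The choices $\theta^*$, $(\alpha^*\pm\omega,\lambda^*)$ and $(\alpha^*,\lambda^*+\omega)$ give the bounds on $D$, $|u|$ and $v$, respectively. Inequality (20) at $(\alpha_0,0)$ then gives the bound on $z$. ∎

## E. Proof of Theorem 3.3

### E.1 Algorithm

Put $\kappa=B/\alpha_0$. In this appendix, $\iota=\log(2T^2/\delta)$ and $K=Ge^{3\kappa}\sqrt\iota$. We keep the updates (8) and (9), with $\beta_t=K/\sqrt t$.

Write $\theta$ as the bilinear interpolation of the four corners of $\Theta$, with weights $p_1(\theta),\dots,p_4(\theta)$. Define
$$\chi(s,a,\theta)=\frac{\alpha_0}\alpha\big(p_k(\theta)\,x(s,a)\big)_{k\le4}\in\mathbb R^{4d},$$
so that $\|\chi\|\le1$. Let $\psi$ be a feature map of the kernel $\exp(2\kappa\langle\chi,\chi'\rangle)$. Then $\|\psi\|\le e^\kappa$ on the unit ball.

Stack the four corner values of $v_\theta$ and divide by $2B$. This gives a vector $v$ with $\|v\|\le1$. The single vector $h^\circ=\psi(v)$ represents the certificate at all multipliers:
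$$\langle h^\circ,\psi(\chi(s,a,\theta))\rangle=e^{Q_\theta(s,a)/\alpha}.$$

The agent alternates between two critics, starting from $h_1=h_2=0$. At step $t$, with $\psi_t(a)=\psi(\chi(S_t,a,\theta_t))$, it sets
$$z_t(a)={\rm clip}\big(\langle h_t,\psi_t(a)\rangle;\ e^{-B/\alpha_t},\,e^{B/\alpha_t}\big),\qquad q_t\propto z_t,\qquad \hat V_t=\alpha_t\log\int z_t\,d\mu .$$
After the transition and the update (9), it computes the temporal difference
$$\tau_t=X_t-\hat\xi_t+\hat V_{t+1}-\alpha_t\log z_t(A_t).$$
This uses $h_{t+1}$, which is already available, and satisfies $|\tau_t|\le3G$.

Let $f_t=\tau_t/z_t(A_t)$, except that $f_t=0$ in two cases: when $\langle h_t,\psi_t(A_t)\rangle$ is above the clipping interval and $\tau_t>0$, and when it is below the interval and $\tau_t<0$. The critic update is
$$h_{t+2}={\rm Proj}_{\|h\|\le e^\kappa}\Big[h_t+\frac{2f_t\,\psi_t(A_t)}{3Ge^\kappa\sqrt t}\Big].$$
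Each $h_t$ is a combination of at most $t$ kernel sections, and its norm can be updated recursively. This gives the stated running time.

### E.2 Analysis

As in Appendix C, we may assume $|J|\le G$, and it suffices to prove (13). Write $Q_t,V_t$ for the linear certificate at $\theta_t$, without normalization. Then $|Q_t|\le B$ and $|V_t|\le G$. Bound (16) still holds, because the partial derivatives of $v_\theta$ in $y$ have norm at most $2B$.

Define
$$w_t=\frac{e^{Q_t(S_t,A_t)/\alpha_t}}{z_t(A_t)},\qquad u_t=\mathbb E_tw_t .$$
Both lie in $[e^{-2\kappa},e^{2\kappa}]$. Sums below run over an interval $[i,j]$ of low steps.

**The critic's regret.** The numerator of $w_t$ lies in the clipping interval. Checking each case in the definition of $f_t$ gives
$$(w_t-1)\tau_t\le f_t\langle h^\circ-h_t,\psi_t(A_t)\rangle .$$
Let $\eta'_t=2/(3Ge^\kappa\sqrt t)$. Since $\|f_t\psi_t(A_t)\|\le3Ge^{2\kappa}$ and projection is nonexpansive, the right side is at most
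$$\frac{\|h_t-h^\circ\|^2-\|h_{t+2}-h^\circ\|^2}{2\eta'_t}+\frac{\eta'_t}2\,(3Ge^{2\kappa})^2 .$$
Telescoping separately over odd and even steps, with diameter $2e^\kappa$, yields
$$\sum(w_t-1)\tau_t\le12K\sqrt j.\tag{21}$$

**The weighted temporal differences.** Let $\zeta_t=X_t-J+V_t(S_{t+1})-Q_t(S_t,A_t)$. Then $|\zeta_t|\le3G$, and (3) gives $\mathbb E_t[\zeta_t\mid A_t]\ge0$. By the Gibbs variational inequality,
$$\hat V_t+\alpha_t\log u_t=\alpha_t\log\int e^{Q_t(S_t,a)/\alpha_t}d\mu(a)\ge V_t(S_t).$$
Apply this at step $t+1$, and use $\hat\xi_t\le J$, (16) and $|\alpha_{t+1}-\alpha_t|\le G/\sqrt t$:
$$\tau_t\ge\zeta_t+\alpha_t\log\frac{w_t}{u_{t+1}}-\frac{(4+2\kappa)G}{\sqrt t}.$$
Multiply by $w_t$. Since $w\log(w/u)\ge w-u$ and $4+2\kappa\le4e^\kappa$,
$$w_t\tau_t\ge\big[w_t\zeta_t+\alpha_t(w_t-u_t)\big]+\alpha_t(u_t-u_{t+1})-4\beta_t .$$

The bracket has nonnegative conditional mean and absolute value at most $4Ge^{2\kappa}$. On any fixed interval, its sum is at least $-6K\sqrt j$ with probability at least $1-e^{-\iota}$. Summation by parts bounds the sum of the middle terms below by $-Ge^{2\kappa}(1+2\sqrt j)\ge-3K\sqrt j$. The last terms sum to at least $-8K\sqrt j$. Together with (21), this gives $\sum\tau_t\ge-29K\sqrt j$.

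**From temporal differences to payoffs.** Since $\alpha_t\log z_t=\hat V_t+\alpha_t\log q_t$,
$$\sum(\ell_t-\xi_t-\tau_t)=\sum\alpha_t\big(H(q_t)+\log q_t(A_t)\big)+\hat V_i-\hat V_{j+1}.$$
The summands on the right are martingale differences of range at most $2B$, and $|\hat V_t|\le B$. On any fixed interval, the right side is at least $-4K\sqrt j$ with probability at least $1-e^{-\iota}$.

A union bound makes both martingale estimates hold on all intervals with probability at least $1-\delta$. On every interval of low steps we then have $\sum(\ell_t-\xi_t)\ge-33K\sqrt j$. This implies (13), and Lemma C.1 proves the theorem. ∎

## F. Proof of Theorem 4.1

**Construction.** Put $W=2^k\ge8$ and $D=\alpha\log W$. Define
$$h=\big\lceil8D\sqrt{T/(MW)}\,\big\rceil,\qquad n=\lfloor T/(2Mh)\rfloor .$$
Then $n\le Wh/(128D^2)$. Take $T$ large enough that $h\ge\max\{k,4D\}$.

There are $M$ binary trees of depth $k$, visited in cyclic order. In each round, the agent descends the current tree and then walks through a corridor of $h$ states attached to the chosen leaf. Both actions have the same effect in a corridor. Each tree hosts at least $n$ complete rounds by time $T$.

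Tree $c$ has a hidden leaf $b_c$. Rewards equal $1/2$ inside the trees. Corridor rewards are Bernoulli, with mean $1/2+D/h$ after a hidden leaf and mean $1/2$ otherwise. The measure $\mu$ is uniform.

**The optimal policies.** Let $F$ be the optimal soft Q function of a single round for the reward $R_t-1/2$. It takes values in $[0,D]$. Its soft value at every root is
$$u=\alpha\log\frac{2W-1}W\le\alpha\log2 .$$
At position $p\in\{1,\dots,k+h\}$ of a round, set
$$Q^*=F+\frac{(p-1)u}{k+h},\qquad \rho^*=\frac12+\frac u{k+h}.$$
These satisfy (10), including on the transition to the next root, and $0\le Q^*\le B$. The policy $\pi^*$ reaches the hidden leaf with probability $W/(2W-1)>1/2$. Let $\Pi$ consist of these $W^M$ distinct policies.

**Regret per round.** Draw the hidden leaves independently and uniformly. By (19), the expected regret is at least $\alpha\sum_t\mathbb E\,{\rm KL}(q_t\|\pi^*(\cdot|S_t))-B$.

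Condition on the hidden leaves and on the history at the start of a round. Let $P$ be the probability that the agent reaches the hidden leaf in that round. By the chain rule and Pinsker's inequality, the expected sum of KL divergences in the round is at least
$$2\Big(\frac W{2W-1}-P\Big)^2\ge\frac38-P,$$
where we used $2z^2\ge z-1/8$.

**Visits to the hidden leaf.** Fix a tree $c$ and the hidden leaves of the other trees. Let $n_b$ count the visits to leaf $b$ in the first $n$ rounds of tree $c$. Let $\mathbb P_b$ be the law of the first $Mn$ rounds when $b_c=b$. Let $\mathbb P_0$ be their law when tree $c$ has no hidden leaf.

For $0\le z\le1/4$, we have ${\rm KL}({\rm Ber}(\frac12)\,\|\,{\rm Ber}(\frac12+z))\le4z^2$. Hence ${\rm KL}(\mathbb P_0\|\mathbb P_b)\le4D^2\,\mathbb E_0[n_b]/h$. Pinsker's and Jensen's inequalities give
$$\frac1W\sum_b\mathbb E_b[n_b]\le\frac nW+n\sqrt{\frac{2D^2n}{Wh}}\le\frac n4 .$$

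Averaged over the family, the expected regret is therefore at least $\alpha Mn/8-B$. As $T\to\infty$, this is asymptotic to $\sqrt{MWT}/(128\log W)$. Finally, substitute $W=e^{B/\alpha}/2$ and $M=\log|\Pi|/\log W$. Since $\log W\le B/\alpha$ and $128\sqrt2<200$, the stated bound holds for all sufficiently large $T$. ∎
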